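# Stochastic gradient descent provably generalizes compositionally at scale

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network is large enough to memorize its training tasks, why should gradient descent find the solution that composes? Redhardt, Akram and Schug observed that multilayer perceptrons do find it, and asked when this is guaranteed. We give an exact condition for a ReLU multilayer perceptron of any depth that reads its task through a learned linear embedding with additive Gaussian noise. If the composition rule has a covariance property that we call detectability, then stochastic gradient descent (SGD) on all weights, at one constant learning rate, reaches any fixed accuracy in polynomial time from $\mathcal O(M)$ training tasks. Here $M$ is the number of modules, and the task distribution is arbitrary. If the rule is not detectable, the same procedure fails on some task distribution. A hyperteacher is detectable exactly when its readout is injective. The order $M$ is optimal, whereas kernel methods need a constant fraction of all module combinations. Finally, training makes the task parameters linearly decodable from every hidden layer.

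## 1 Introduction

Choosing $K$ out of $M$ modules produces far more tasks than a learner can visit. Redhardt, Akram and Schug [1] found experimentally that multilayer perceptrons nevertheless solve unseen combinations once data and model are large enough. They also proved that a generalizing network with $\mathcal O(M)$ neurons exists. They left open under which conditions SGD is guaranteed to discover a generalizing solution.

There are two obstacles. A wide network can fit its training tasks in many ways that say nothing about new ones. Moreover, as we show below, the convex kernel regime cannot account for the phenomenon. An explanation must handle nonconvex feature learning on task vectors that are sparse, discrete and correlated. We therefore ask:

> **For which composition rules does SGD generalize from a linear number of tasks?**

Our **main contributions** concern a multilayer perceptron with a noisy task embedding.

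- We prove that SGD generalizes from $\mathcal O(M)$ tasks, in polynomial time, for every detectable rule. There are no training phases and no perturbations of the updates, and the network may be arbitrarily wide.
- We prove that detectability is necessary for this guarantee. The hyperteachers in the main experiments of [1] are detectable, as are finite-horizon action-value functions with compositional rewards.
- We show that every learner needs $\Omega(M)$ tasks, and that kernel methods need $\Omega\big(\binom MK\big)$.
- We prove that linear probes recover the task parameters from every hidden layer.

## 2 Task families, model and training

Throughout, $\sigma$ is the ReLU and $\|\cdot\|$ is the Euclidean or Frobenius norm.

### 2.1 Compositional task family

**Definition 2.1 (Task family).** A task family consists of a *rule* $F:\mathcal X\times\mathbb R^D\to\mathbb R^O$, modules $\Theta_1,\dots,\Theta_M\in\mathbb R^D$, and a distribution $p(z)$ on $\{z\in[0,1]^M:\|z\|_0\le K\}$. The task with constituents $z$ is

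$$f_z(x)=F(x,\theta(z)),\qquad \theta(z)=\sum_{m}z_m\Theta_m .$$

Inputs $x\sim p(x)$ are independent of $z$ and lie in a bounded set $\mathcal X\subset\mathbb R^I$. For some $\Lambda\ge1$ we require $\|F(x,0)\|\le\Lambda$ and

$$\|F(x,\theta)-F(x',\theta')\|\le\Lambda\|\theta-\theta'\|+\Lambda(1+\|\theta\|)\|x-x'\|.$$

We fix $F$ and $p(x)$ and let $M$ grow. The network is given neither the rule nor the modules.

The *hyperteacher* of [1, 2] is the rule $F(x,\theta)=\Omega\,\sigma(\theta\bar x)$. Here $x$ is uniform on $[-1,1]^I$, $\bar x=(x,1)$, and $\theta\in\mathbb R^{H\times(I+1)}$ holds weights and biases. We assume that the readout $\Omega\in\mathbb R^{O\times H}$ has no zero column.

### 2.2 Task encoding

The model receives a standardized version $s\in\mathbb R^M$ of $z$.

**Assumption 2.2.** The encoding $s$ is an affine function of $z$ with $\mathbb E\,ss^\top\preceq\mathrm{Id}$ and $\|s\|^2\le M$. For some $B\ge1$,

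$$\theta=\theta_0+Vs,\qquad \|\theta_0\|,\|V\|\le B,\qquad \mathbb E\exp(\|\theta\|^2/B^2)\le2 .$$

Appendix A.1 verifies this in two cases.

- **Arbitrary task distributions.** For any $p(z)$ and any modules of norm at most one, rescaling the coordinates of $z$ gives $B=2K$.
- **Arbitrarily many components.** Choose $K$ modules uniformly, with i.i.d. weights in $[0,1]$. Let $\Theta_m=\omega_m/\sqrt K$ for i.i.d. centered sub-Gaussian $\omega_m$. With probability $1-\delta$ over the modules, the assumption holds with a $B$ that depends on $\delta$ but on neither $K$ nor $M$.

### 2.3 Model and training

The model has an embedding $E\in\mathbb R^{d\times M}$, $L$ hidden layers of width $N$, and a readout $A$:

$$u=Es+\xi,\qquad \phi_0=(x,u,1),\qquad \phi_l=\sqrt{2/N}\,\sigma(W_l\phi_{l-1}),\qquad h(x,u)=A\phi_L ,$$

where $\xi\sim\mathcal N(0,\mathrm{Id}_d)$. For fixed $\xi$, this is an ordinary ReLU multilayer perceptron on $(x,z)$ with a factorized first layer.

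We draw $n$ training tasks independently from $p(z)$ and write $q$ for their empirical distribution. Initially $A=0$, $E=0$, and the hidden weights $W=W^0$ are i.i.d. standard Gaussian. Each SGD step samples a task from $q$ and fresh $x,\xi$. It then updates $(A,E,W)$ by backpropagation on

$$\|h(x,u)-f_z(x)\|^2+\lambda\|E\|^2+\tfrac1M\|A\|^2 . \tag{1}$$

The learning rate is $\eta=M^{-c_1}$. We return a uniformly random iterate among the first $T=M^{c_2}$, and we allow any width $N\ge M^{c_3}$. The exponents are absolute constants, fixed in Appendix A.5.

We measure the error on a fresh task:

$$\mathrm{err}=\mathbb E_{z\sim p,\,x,\,\xi}\min\{1,\|h(x,u)-f_z(x)\|^2\}.$$

For uniform combinations with $2\le K\le M-2$ and $n=\mathcal O(M)$, the fresh combination is held out with probability $1-\mathcal O(1/M)$. The noise can be frozen after training. If $\mathrm{err}\le\varepsilon$, then by Markov's inequality one draw of $\xi$ gives a deterministic network of error at most $\sqrt\varepsilon$, with probability $1-\sqrt\varepsilon$.

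### 2.4 Detectable rules

For a distribution $\nu$ of task parameters, let

$$\mathsf{var}(\nu)=\mathbb E_x\operatorname{tr}\operatorname{Cov}_\nu\big(F(x,\theta)\big),\qquad \mathsf{cov}(\nu)=\mathbb E_x\big\|\operatorname{Cov}_\nu\big(F(x,\theta),\theta\big)\big\|^2 .$$

**Definition 2.3 (Detectability).** A rule is *detectable* if $\mathsf{cov}(\nu)=0$ implies $\mathsf{var}(\nu)=0$ for every sub-Gaussian $\nu$.

In words, whenever tasks differ, their outputs on some inputs correlate with their parameters. The correlation may be weak, and the rule may be far from linear.

**Proposition 2.4.** *(i) A hyperteacher is detectable if and only if $\Omega$ is injective.*

*(ii) Take a finite Markov decision process with finite horizon and rewards linear in $\theta$. Let $p(x)$ have full support on the triples (time, state, action). Then the optimal action-value function $F(x,\theta)$ is detectable.*

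The main experiments of [1] use a random square readout, which is injective almost surely. Part (ii) is a finite-horizon version of the compositional preference tasks of [2].

## 3 SGD leads to compositional generalization

"With high probability" means with probability $1-o(1)$ as $M\to\infty$. The $o(1)$ is uniform over $n$, $N$ and all task families satisfying Assumption 2.2 with the given $F$ and $B$.

### 3.1 A linear number of training tasks suffices

**Theorem 3.1.** *Let $F$ be detectable. For every $B$ and $\varepsilon>0$ there are constants $d$, $\lambda$ and $C_*$ such that, for every depth $L\ge1$ and every $n\ge C_*M$, SGD returns a network with $\mathrm{err}\le\varepsilon$ with high probability.*

*For hyperteachers, $d$, $1/\lambda$ and $C_*$ are polynomial in $I,H,B,\|\Omega\|,1/\sigma_{\min}(\Omega)$ and $1/\varepsilon$.*

The number of components enters only through $B$. In the second case of Section 2.2 we may take $K=M/2$. Then $\mathcal O(M)$ training tasks suffice for a family of $2^{M-o(M)}$ combinations. The required number of tasks does not grow with the width.

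### 3.2 Bad stationary points are saddles, and SGD leaves them

Let $J(A,E)$ be the expectation of (1) over the training distribution, with $W=W^0$. Put $\bar J=2\Lambda^2(1+2B^2)+1$, and consider points satisfying

$$J\le\bar J,\qquad \|\nabla J\|\le1/M,\qquad \nabla^2J\succeq-\mathrm{Id}/M. \tag{2}$$

**Theorem 3.2.** *In the setting of Theorem 3.1, with high probability every $(A,E)$ satisfying (2) has mean squared training error at most $\varepsilon/2$.*

The idea is that weight decay leaves some coordinate of the embedding almost unused. Suppose we write one task parameter into it with small amplitude $\tau$. Because of the noise, the best attainable loss falls by $\tau^2$ times a squared covariance between that parameter and the label. This covariance is conditional on what the network already knows about the task, and we have no control over that conditional law. Detectability applies to every law, so it supplies a descent direction whenever appreciable error remains.

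**Theorem 3.3.** *Fix any rule and any $d,\lambda,L$, and let $n\ge M$. With high probability, $\|W-W^0\|\le1$ throughout training, $J$ increases by at most $o(1)$ between any two times, and the returned iterate satisfies (2).*

Here the noise helps a second time. Gaussian integration by parts shows that the stochastic gradient must fluctuate along every eigenvector of negative curvature.

Its third role is to prevent memorization. After averaging over $\xi$, the error on a task is a Lipschitz function of $(Es,\theta)$, however complicated $h$ is.

### 3.3 Detectability is necessary

**Theorem 3.4.** *If $F$ is not detectable, there are $B$, $\varepsilon_0>0$ and task families satisfying Assumption 2.2 with the following property. For every fixed $d$, $\lambda>0$ and $L$, and every $n\ge M$, SGD returns a network with $\mathrm{err}\ge\varepsilon_0$ with high probability.*

### 3.4 The task count is optimal and out of reach for kernel methods

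Call a learner *linear* if its predictions are affine functions of the training labels. This includes kernel ridge regression and squared-loss training in the neural tangent regime, with any task encoding that is fixed in advance.

**Theorem 3.5.** *Let $z$ be uniform on binary vectors with $K$ ones, where $2\le K\le M/2$. Let $f_z(x)=\sigma\big(x\sum_mz_m\omega_m/\sqrt K\big)$ with $x$ uniform on $[-1,1]$. Suppose a learner observes $f_z$ in full on $n$ tasks chosen independently of $\omega$.*

*(i) If $\omega$ is standard Gaussian and $n\le M/2$, every learner has $\mathbb E\,\mathrm{err}\ge c$ for an absolute constant $c>0$.*

*(ii) If $\omega$ is uniform on $\{\pm1\}^M$ and $K$ is even, every linear learner has expected squared error at least $1/(24K^2)$ on each unseen task. Moreover, $\mathbb E\,\mathrm{err}\ge c_K\big(1-n/\binom MK\big)$ for some $c_K>0$.*

## 4 Task parameters become linearly decodable

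In the experiments of [1], successful models support linear probes for the task. Their theorem on decodability provides a possibly nonlinear decoder acting on the task encoding. We obtain linear decoders acting on the trained activations.

**Theorem 4.1.** *Suppose $F$ is detectable and $\theta\mapsto F(\cdot,\theta)\in L^2(p(x))$ is injective. For each hidden layer $l$, fit a probe $P_l$ from $\phi_l$ to $\theta$ by ridge regression on the training distribution, with penalty $1/M$. The constants in Theorem 3.1 can be chosen so that, with high probability, for all $1\le l\le L$,*

$$\mathbb E_{z\sim p,\,x,\,\xi}\min\{1,\|P_l\phi_l-\theta(z)\|^2\}\le\varepsilon .$$

Hyperteachers with injective readout and no biases qualify, since $F(x,\theta)-F(-x,\theta)=\Omega\theta x$. We decode $\theta(z)$ because for $M>D$ it is all that the labels can reveal about $z$.

In the failure case of Theorem 3.4 the embedding stays near zero, so the activations are asymptotically independent of the task. There, generalization and decodability fail together.

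## 5 Related work

Several guarantees for compositional generalization assume a suitably structured model that fits the training distribution exactly [2, 3]. The closest is due to Schug et al. [2]. They show that a hypernetwork student of the teacher's size identifies the modules from linearly many tasks, but they do not analyze training. Abedsoltan et al. [4] obtain near-linear task counts for autoregressive compositions. Lippl and Stachenfeld [5] show that kernel models with compositional representations only add up contributions of conjunctions seen in training, which is the mechanism behind Theorem 3.5(ii). Uselis et al. [6] derive linear structure in embeddings from compositional desiderata.

As a function of $s$, our target is a multi-index model. General efficient guarantees for learning such models with networks typically use Gaussian or Boolean inputs, together with layer-wise or two-timescale training [7, 8, 9]. In particular, Zhang et al. [10] reach near-linear sample size with Gaussian inputs and layer-wise training. Mousavi-Hosseini et al. [11] allow sub-Gaussian inputs, with a time bound exponential in the effective dimension. Chen et al. [12] construct a class that ordinary SGD learns under every distribution within a quasipolynomial budget. We know of no earlier result for such families that combines arbitrary distributions, a linear number of tasks, polynomial time and simultaneous training. Detectability can be viewed as a distribution-free counterpart of the staircase conditions in [7, 13].

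Our proofs borrow several ideas.

- Squared conditional covariance is the derivative of estimation error in a Gaussian channel [14].
- The monotonicity argument in Proposition 2.4 underlies the GLM-tron [15].
- Descent through an unused dimension goes back to Burer and Monteiro [16].
- The noisy embedding is a simple variational information bottleneck [17].
- Escape from saddles by gradient noise is due to [18, 19]. We derive the correlated negative curvature property that is an assumption of the convergence theorems in [19].
- The uniform convergence lemma is related to projection-robust transport bounds [20].

## 6 Discussion

For the model studied here, one property of the composition rule decides whether SGD generalizes under all task distributions. The model has no modules, routing or multiplicative interactions.

Some restriction on the rule should be expected for any efficient learner. A hyperteacher with scalar output and $2^K$ hidden units can evaluate any predicate of $K$ secret bits stored in the selected modules. Suitable functions of this kind are conjectured to be pseudorandom [21].

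**Limitations.** Our model differs from that of [1] by its noisy embedding of constant dimension, and we use SGD where they use AdamW. The proof needs the noise, and the noiseless case remains open. All layers are updated, but the hidden weights move little, so feature learning takes place in the embedding. The result is asymptotic. Our unoptimized exponents $c_1,c_2,c_3$ are in the hundreds, and $M$ must be large in terms of the accuracy and the rule. We do not cover nonlinear task encodings, cross-entropy training, or test tasks drawn from a different distribution.

**Broader impacts.** This work is theoretical, and we see no direct societal risk.

# Appendix

## A Proofs

Constants $C,c>0$ may change from line to line. They may depend on $F,B,\varepsilon,d,\lambda,L$, but not on $M,N,n$ or the task family. Constants written $C_0$ depend only on $F$ and $B$, and for hyperteachers they are polynomial in $\Lambda$ and $B$. We take $M$ sufficiently large. We abbreviate $f=f_z(x)$ and write $\|\cdot\|_p$ for the $L^p$ norm over $s\sim q$, $x$ and $\xi$.

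### A.1 The examples and Proposition 2.4

**Arbitrary task distributions.** Let $p_m=\mathbb P(z_m\ne0)$ and $s_m=z_m/\sqrt{K(p_m+1/M)}$. Sparsity gives $\|s\|^2\le M$ and

$$\mathbb E(e\cdot s)^2\le K\sum_m e_m^2\,\mathbb Es_m^2\le\|e\|^2 .$$

Also $\theta_0=0$, $\|V\|^2\le K(K+1)$ and $\|\theta\|\le K$. Hence $B=2K$ works.

**Arbitrarily many components.** Let $s=\sqrt{M/2K}\,(z-\mathbb Ez)$, so that $\|s\|^2\le M$. The covariance of $z$ has diagonal at most $K/M$ and equal off-diagonal entries in $[-K/(M(M-1)),0]$. Hence $\mathbb Ess^\top\preceq\mathrm{Id}$. We have $\|V\|^2=\frac2M\sum_m\|\omega_m\|^2$ and $\theta_0=\mathbb E\theta$. For each $z$, $\mathbb E_\omega\exp(\|\theta(z)\|^2/b^2)\le2$, where $b$ depends only on the law of $\omega_1$. Markov's inequality over $\omega$, followed by Jensen's inequality, gives the claim.

**Proof of Proposition 2.4.** (i) Suppose $\Omega$ is injective, and put $y=\sigma(\theta\bar x)$. Apply

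$$(\sigma(a)-\sigma(a'))^2\le(\sigma(a)-\sigma(a'))(a-a')$$

to independent copies of $\theta$. This gives $\operatorname{Var}(y_j)\le\operatorname{Cov}(y_j,\theta_j\cdot\bar x)$ for each row $\theta_j$. Summing over $j$ and using Cauchy–Schwarz,

$$\mathsf{var}(\nu)\le\frac{\|\Omega\|^2\sqrt{H(I+1)}}{\sigma_{\min}(\Omega)}\sqrt{\mathsf{cov}(\nu)}. \tag{3}$$

Otherwise, take a nonzero $a\in\ker\Omega$ of minimal support. Set the weights to zero and randomize the bias $b$.

- If $a$ has entries of both signs, let $b=ta$ with $t$ uniform on $\{-1,0,1\}$. Then $F=|t|\,\Omega\sigma(a)$. This is uncorrelated with $b$, and it is nonconstant by minimality of the support.
- Otherwise we may assume $a\ge0$ and $a_j=1$ for some $j$. Let $b$ equal the basis vector $\mathbf e_j$, $2a$ or $2(\mathbf e_j-a)$, with probabilities $\frac12,\frac14,\frac14$. Then $F=\Omega\mathbf e_j\ne0$ in the first case and $F=0$ in the others. Since $\mathbb E[b\mid F]=\mathbf e_j$, the covariance vanishes.

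(ii) The rule is Lipschitz because it is piecewise linear in $\theta$ and $\mathcal X$ is finite. Let $\mathsf{cov}(\nu)=0$ and argue backwards in time. If all later action values are almost surely constant, the Bellman equation makes each current action value almost surely affine in $\theta$. An affine function of $\theta$ that is uncorrelated with $\theta$ has variance zero. ∎

### A.2 Uniform convergence over tasks

**Lemma A.1.** *Fix $k,R\ge1$, $b\ge2$ and $\beta\in(0,1)$. Let $n\ge C'Mk\beta^{-2}\log(kRb/\beta)$ for a large absolute constant $C'$. With high probability,*

$$|\mathbb E_q\,\ell(Us)-\mathbb E_p\,\ell(Us)|\le4\beta$$

*for all $U\in\mathbb R^{k\times M}$ with $\|U\|\le R$ and all $b$-Lipschitz $\ell:\mathbb R^k\to[0,1]$.*

*Proof.* Let $[y]$ denote coordinatewise clipping to $[-r,r]$, where $r=R/\sqrt\beta$. Consider first the functions $\ell([Us])$.

The class $s\mapsto[e\cdot s]$ has pseudo-dimension at most $M$. By [22], its $L^1$ covering number at scale $\delta$, under any measure, is at most $\mathrm e(M+1)(4\mathrm er/\delta)^M$. The functions $\ell$ on $[-r,r]^k$ have uniform nets of size independent of $M$. So the covering number $\mathcal N$ of the composed class at scale $\beta/8$ satisfies

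$$\log\mathcal N=\mathcal O\big(Mk\log(kRb/\beta)\big)+o(M).$$

By [23], the deviation over this class exceeds $\beta$ with probability at most $8\mathcal N\mathrm e^{-n\beta^2/128}=o(1)$.

Finally, $|\ell(Us)-\ell([Us])|\le\|[Us]\|_\infty^2/r^2$. The right side belongs to the composed class and has $p$-mean at most $\beta$. Its $q$-mean is therefore at most $2\beta$. ∎

**Lemma A.2.** *If $n\ge M$, then with high probability*

$$\mathbb E_q\exp(\|\theta\|^2/2B^2)\le2,\qquad \mathbb E_q\,ss^\top\preceq(\log M)\,\mathrm{Id}. \tag{4}$$

*If $n/M$ exceeds a fixed polynomial in $1/\alpha$, where $\alpha\in(0,1)$, then with high probability also*

$$\mathbb E_q\min\{1,|e\cdot s|\}\le2\alpha\quad\text{whenever }\|e\|\le\alpha. \tag{5}$$

*Proof.* The first bound follows from Chebyshev's inequality, since the summands have mean at most $\sqrt2$ and second moment at most $2$. For the second, the matrices $s_is_i^\top/n$ have norm at most one. The matrix Chernoff bound [24] gives $\mathbb P(\lambda_{\max}\ge t)\le M(\mathrm e/t)^t$, and we take $t=\log M$. Lemma A.1 gives (5). ∎

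Under (4), $J(0,0)\le\bar J-1$. Moreover, each fixed moment of $\theta$, of $f$ and of their conditional expectations is at most some $C_0$.

### A.3 Approximation by the hidden layers

In this section $W=W^0$, and $\phi_l$ is viewed as a positively homogeneous function of $v=\phi_0$. On the unit sphere define $\mathcal K_0(v,v')=v\cdot v'$ and $\mathcal K_{l+1}=\hat\sigma(\mathcal K_l)$, where

$$\hat\sigma(t)=\tfrac1\pi\big(\sqrt{1-t^2}+(\pi-\arccos t)\,t\big).$$

We use two published results.

- **[25, Proposition 3].** Let $g$ be even, bounded by $b$ and $b$-Lipschitz on the sphere, and let $\rho\ge Cb$. Then $g$ is uniformly within $Cb(\rho/b)^{-c}$ of a function of norm at most $\rho$ in the reproducing kernel Hilbert space of $\mathcal K_1$. The constants depend only on the dimension.
- **[26].** For fixed unit $v,v'$, $\beta\le c/L$ and $N\ge CL^2\beta^{-2}\log(L/\delta)$, we have $|\phi_l(v)\cdot\phi_l(v')-\mathcal K_l(v,v')|\le\beta$ with probability at least $1-\delta$.

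**Lemma A.3.** *With high probability, $\|W_l\|_{\rm op}\le3\sqrt N$ for all $l$, and for all $g,b,\rho$ as above and $1\le l\le L$ there is a vector $a$ with*

$$\|a\|\le\rho,\qquad \sup_{\|v\|=1}|a\cdot\phi_l(v)-g(v)|\le Cb(\rho/b)^{-c}+\rho M^{-2/5}.$$

*Proof.* The operator norm bound is standard and makes $\phi_l$ $5^l$-Lipschitz. A union bound over a net then gives the kernel approximation uniformly on the sphere, with $\beta=C\sqrt{\log N/N}\le M^{-4/5}$.

The series $\hat\sigma(t)=1/\pi+t/2+\cdots$ has nonnegative coefficients, so $\mathcal K_l-2^{1-l}\mathcal K_1$ is positive semidefinite. After adjusting $C$, we may thus take the approximant $g_1$ of $g$ to have $\mathcal K_l$-norm at most $\rho$. Let $\pi$ range over signed measures of total variation at most one. The minimax theorem gives

$$\min_{\|a\|\le\rho}\|g_1-a\cdot\phi_l\|_\infty=\sup_\pi\Big(\int g_1\,d\pi-\rho\Big\|\int\phi_l\,d\pi\Big\|\Big)\le\rho\sqrt\beta .$$

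The last step uses $\int g_1d\pi\le\rho\,(\iint\mathcal K_l\,d\pi\,d\pi)^{1/2}$. ∎

**Lemma A.4.** *Assume (4), the event of Lemma A.3, and $\lambda\|E\|^2\le\bar J$. Let $u'$ be $u$ with coordinate $i$ deleted. Let $G(x,u)$ be a fixed polynomial in $\sin u_i$ and in conditional expectations of entries of $f$, $\theta$ and $f\theta^\top$, given $(x,u)$ or $(x,u')$. Then for each $l\ge1$ there is $a$ with*

$$\|a\|\le M^{1/4},\qquad\|a\cdot\phi_l-G\|_2\le M^{-c}.$$

*Proof.* Let $\pi$ and $\pi'$ be the densities of $u$ and $u'$. For large $r$, define

$$\mathcal U=\{u:\|u\|\le r,\ \pi(u)\ge r^{-d-2},\ \pi'(u')\ge r^{-d-2}\}.$$

By (4), Markov's inequality and a volume bound, $\mathbb P(u\notin\mathcal U)\le C\log M/r^2$.

By Bayes' rule, each conditional expectation is a ratio with denominator $\pi$ or $\pi'$. Numerators and denominators are weighted averages of shifted Gaussian densities, so they are bounded by $C$ and $C$-Lipschitz in $(x,u)$. Hence $G$ is $r^C$-Lipschitz on $\mathcal X\times\mathcal U$.

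Clip $G$ at $\pm\sqrt r$. Since $\|G\|_4\le C$, this costs $C/\sqrt r$ in $L^2$. Extend the result from $\mathcal X\times\mathcal U$ to $\mathbb R^{I+d}$ with the same bound and Lipschitz constant. Multiply by a Lipschitz cutoff that equals one on $\mathcal X\times\mathcal U$ and vanishes outside radius $3r$. The resulting function $\tilde G$ satisfies $\|G-\tilde G\|_2\le C\sqrt{\log M/r}$.

On the sphere, put $g(y,y_0)=|y_0|\,\tilde G(y/y_0)$, with value zero at $y_0=0$. This function is even, bounded by $r^C$ and $r^C$-Lipschitz. For $v=(x,u,1)$ we have $\tilde G(x,u)=\|v\|\,g(v/\|v\|)$.

Apply Lemma A.3 with $\rho=M^{1/4}$ and with $r$ a sufficiently small power of $M$. Homogeneity of $\phi_l$ and $\mathbb E\|v\|^2\le C\log M$ finish the proof. ∎

### A.4 Proof of Theorem 3.2

We first make detectability quantitative.

**Lemma A.5.** *Let $F$ be detectable, and put $w(\nu)=\int\exp(\|\theta\|^2/2B^2)\,d\nu$. For every $\beta>0$ there is $c_0>0$ such that every random distribution $\nu$ with $\mathbb Ew(\nu)\le2$ satisfies*

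$$\mathbb E\,\mathsf{cov}(\nu)<c_0\ \Longrightarrow\ \mathbb E\,\mathsf{var}(\nu)\le\beta .$$

*Under the hypothesis of Theorem 4.1, the same holds with $\operatorname{tr}\operatorname{Cov}_\nu(\theta)$ in place of $\mathsf{var}(\nu)$.*

*Proof.* Since $\mathsf{var}\le C_0\sqrt w$, the event $w>R$ contributes at most $2C_0/\sqrt R\le\beta/3$ for large $R$. The set $\{w\le R,\ \mathsf{var}\ge\beta/3\}$ is compact in the Wasserstein metric $W_2$. On this set, $\mathsf{cov}/\mathsf{var}$ is continuous and positive, hence at least some $c$. Therefore $\mathbb E\,\mathsf{var}\le2\beta/3+\mathbb E\,\mathsf{cov}/c$.

Under the additional hypothesis, $\mathsf{cov}(\nu)=0$ forces $\nu$ to be a point mass, and the same argument applies. ∎

For hyperteachers, (3) and Jensen's inequality give a $c_0$ that is inverse polynomial in the parameters of Theorem 3.1.

**Lemma A.6.** *Let $\mathrm{rmse}(Y|Z)=\inf_g\|Y-g(Z)\|_2$. If $\mathbb P(Z\ne Z')\le\beta$, then*

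$$|\mathrm{rmse}(Y|Z)-\mathrm{rmse}(Y'|Z')|\le\|Y-Y'\|_2+4\|Y\|_4\,\beta^{1/4}.$$

*Proof.* The quantity is 1-Lipschitz in $Y$, so we may assume $Y'=Y$. Projecting $Y$ onto the ball of radius $R$ changes each term by at most $\|Y\|_4^2/R$. The optimal predictors then take values in this ball, so exchanging $Z$ and $Z'$ costs at most $2R\sqrt\beta$. Take $R=\|Y\|_4\beta^{-1/4}$. ∎

We also use the Gaussian change of measure. For measurable $G$ of polynomial growth,

$$\mathbb E\,G(x,s,(E+U)s+\xi)=\mathbb E\Big[G(x,s,Es+\xi)\,\mathrm e^{\xi\cdot Us-\|Us\|^2/2}\Big]. \tag{6}$$

In particular, $J$ is smooth.

**Constants.** Take $c_0$ from Lemma A.5 with $\beta=\varepsilon/4$. Set $\lambda=c_0/(12DB^2)$. Choose $\alpha\in(0,1)$ with $C_0\alpha^{1/8}\le c_0/(12D)$, for the constant $C_0$ in (9) below, which does not depend on $d$. Set $d=\lceil\bar J/(\lambda\alpha^2)\rceil$.

Assume the events of Lemmas A.2 and A.3, and let $(A,E)$ satisfy (2).

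**Step 1: The readout is almost Bayes optimal.** Put $h^*=\mathbb E[f\mid x,u]$, so that

$$\|h-f\|_2^2=\|h-h^*\|_2^2+\|h^*-f\|_2^2 .$$

The function $J(\cdot,E)$ is $2/M$-strongly convex. By (2), $A$ is within $1/M$ of its minimum value. Comparing with the approximation of $h^*$ from Lemma A.4 gives

$$\|h-h^*\|_2\le M^{-c}. \tag{7}$$

**Step 2: One coordinate is almost unused.** Since $\lambda\|E\|^2\le\bar J$, some row $e_i$ of $E$ has norm at most $\alpha$. Delete coordinate $i$ of $u$ to obtain $u'$, and put $h'=\mathbb E[f\mid x,u']$.

By (5), we can couple $u_i$ with a standard Gaussian independent of $(x,s,u')$ so that they differ with probability at most $2\alpha$. Lemma A.6 yields

$$\|h^*-h'\|_2^2=\|h'-f\|_2^2-\|h^*-f\|_2^2\le C_0\alpha^{1/4}. \tag{8}$$

Let $\nu$ be the conditional law of $\theta$ given $u'$, and put $\gamma_j=\operatorname{Cov}(f,\theta_j\mid x,u')$ for $j\le D$. Since $x$ is independent of $(\theta,u')$,

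$$\mathbb E\,\mathsf{var}(\nu)=\|h'-f\|_2^2,\qquad\mathbb E\,\mathsf{cov}(\nu)=\sum_j\|\gamma_j\|_2^2 .$$

**Step 3: Remaining covariance gives negative curvature.** Suppose $\mathbb E\,\mathsf{cov}(\nu)\ge c_0$. Choose $j$ with $\|\gamma_j\|_2^2\ge c_0/D$. Let $V_j$ be row $j$ of $V$, and put

$$t=V_j\cdot s=\theta_j-\theta_{0,j},\qquad\psi^*=\mathrm e^{-1/2}\sin(u_i)\,\gamma_j .$$

Lemma A.4 gives $\psi=A_1\phi_L$ with $\|A_1\|^2\le C\sqrt M$ and $\|\psi-\psi^*\|_2\le M^{-c}$.

Add $\tau A_1$ to $A$ and $\tau V_j$ to row $i$ of $E$. By (6), the coefficient of $\tau^2$ in $J$ is $Q(h,\psi)+\lambda\|V_j\|^2+\|A_1\|^2/M$, where

$$Q(h,\psi)=\|\psi\|_2^2+2\,\mathbb E\big[t\xi_i\langle\psi,h-f\rangle\big]+\tfrac12\mathbb E\big[t^2(\xi_i^2-1)\|h-f\|^2\big].$$

We first evaluate $Q(h',\psi^*)$. Its last term vanishes because $\xi_i$ is independent of $(x,s,u')$. For the middle term we use

$$\mathbb E[\xi_i\sin u_i\mid s]=\mathrm e^{-1/2}\cos(e_i\cdot s),\qquad\mathbb E[t(f-h')\mid x,u']=\gamma_j ,$$

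and $\|1-\cos(e_i\cdot s)\|_2^2\le8\alpha$, which follows from (5). We obtain

$$Q(h',\psi^*)\le\tfrac1{\mathrm e}\|\gamma_j\|_2^2-\tfrac2{\mathrm e}\|\gamma_j\|_2^2+C_0\sqrt\alpha .$$

By (8) and Cauchy–Schwarz, replacing $h'$ with $h^*$ changes $Q$ by at most $C_0\alpha^{1/8}$.

The differences $h-h^*$ and $\psi-\psi^*$ are at most $M^{-c}$ in $L^2$. They are at most $CM$ in $L^4$, since $\|A\|\le C\sqrt M$ and $\|s\|\le\sqrt M$. By interpolation, they are $o(1)$ in $L^p$ for some fixed $p>2$. All moments of $t,\xi_i,f,h^*,\psi^*$ are bounded, so Hölder's inequality gives $Q(h,\psi)=Q(h^*,\psi^*)+o(1)$. Altogether,

$$Q(h,\psi)\le-\frac{c_0}{3D}+C_0\alpha^{1/8}+o(1). \tag{9}$$

By our choice of constants, the coefficient of $\tau^2$ is at most $-c_0/(12D)$. The direction has squared norm at most $C\sqrt M$. Hence $\nabla^2J$ has an eigenvalue below $-c/\sqrt M$, which contradicts (2).

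Therefore $\mathbb E\,\mathsf{cov}(\nu)<c_0$. Lemma A.5 gives $\|h^*-f\|_2^2\le\|h'-f\|_2^2\le\varepsilon/4$, and (7) completes the proof. ∎

### A.5 Proof of Theorem 3.3

Assume (4) and $\|W^0_l\|_{\rm op}\le3\sqrt N$. Write $w=(A,E)$, and fix the exponents by

$$\Gamma=M^8,\qquad\eta=\Gamma^{-54},\qquad T=\Gamma^{104},\qquad N\ge\Gamma^{112}.$$

We analyze $2T$ steps.

**Step 1: Regularity.** On $\{J\le2\bar J\}$ we have $\|A\|\le C\sqrt M$ and $\|E\|\le C$. Thus $h-f$ is $\mathcal O(M)$ in each fixed $L^p$. By (6), a derivative in $E$ costs a factor $C\sqrt M$. So the derivatives of $J$ of order $j\le3$ have norm at most $CM^{2+j/2}$ on this set.

Let $\chi$ be smooth and nondecreasing, equal to the identity below $\bar J$ and constant above $2\bar J$. Then the first three derivatives of $\tilde J=\chi\circ J$ are globally bounded by $\Gamma$.

Let $k_*$ be the first step at which $J(w_k)\ge\bar J$ or $\|W-W^0\|>1$. Before $k_*$, the features differ from those at $W^0$ by at most $C\|\phi_0\|/\sqrt N$. By (6), the objective and its first two derivatives in $w$ then differ from those of $J$ by at most $\Gamma/\sqrt N\le\eta$. The network is piecewise linear in $u$, and $u$ has a density, so backpropagation gives unbiased gradients in $w$.

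From $k_*$ onward, redefine $w_k$ to follow exact gradient descent on $\tilde J$. Let $\mathcal F_k$ be the history up to $w_k$, and put $g_k=\nabla\tilde J(w_k)$. For all $k$,

$$w_{k+1}=w_k-\eta(g_k+b_k+\zeta_k),$$

where $\|b_k\|\le\eta$, $\mathbb E[\zeta_k\mid\mathcal F_k]=0$ and $\mathbb E[\|\zeta_k\|^4\mid\mathcal F_k]\le\Gamma^4$.

**Step 2: Descent.** Taylor's theorem gives

$$\tilde J(w_{k+1})-\tilde J(w_k)\le-\eta\|g_k\|^2-\eta\,g_k\cdot\zeta_k+R_k,$$

with $R_k\ge0$ and $\mathbb ER_k\le C\eta^2\Gamma^3$. Hence $\sum_k\mathbb ER_k\le C/\Gamma$ and $\eta\sum_k\mathbb E\|g_k\|^2\le C$. The martingale $\eta\sum_kg_k\cdot\zeta_k$ therefore has variance at most $C\eta\Gamma^2$. By the inequalities of Markov and Doob, with high probability $\tilde J$ increases by at most $o(1)$ between any two times.

Before $k_*$, the stochastic gradient in $W$ has expected norm at most $\Gamma/\sqrt N$. The expected length of the path of $W$ is thus at most $2T\eta\Gamma/\sqrt N=o(1)$. Since $J(w_0)\le\bar J-1$, we conclude that $k_*>2T$ with high probability.

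Now let $k$ be uniform on $\{0,\dots,T-1\}$. For every $j\le T$,

$$\mathbb E\|g_{k+j}\|^2\le C/(\eta T)=C\eta\Gamma^4. \tag{10}$$

This proves all claims except the Hessian bound.

**Step 3: The iterates rarely move far.** Put $\Delta=\Gamma^2/\eta$, $\delta_j=w_{k+j}-w_k$ and $\delta_*=\max_{j\le\Delta}\|\delta_j\|$. By (10) and Doob's inequality,

$$\mathbb E\delta_*^2\le C\eta\Gamma^8. \tag{11}$$

Markov's inequality shows that, with high probability,

$$\mathbb P\big(k_*>k+\Delta,\ \delta_*\le\Gamma^{-5}\ \big|\ \mathcal F_k\big)\ge\tfrac12. \tag{12}$$

Call $k$ *bad* if (12) holds and $\mathcal H=\nabla^2J(w_k)$ has a unit eigenvector $y=(y_A,y_E)$ with eigenvalue $-\kappa\le-1/\Gamma$. It remains to show that $\mathbb P(k\text{ is bad})=o(1)$. We condition on $\mathcal F_k$ for a bad $k$.

**Step 4: The gradient fluctuates along $y$.** The $A$-block of $\mathcal H$ is positive semidefinite, so $\kappa\le3\Gamma\|y_E\|$.

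Let $G$ be the derivative of the sampled squared error in direction $y$. It depends on $E$ only through $u$. By (6), the $E$-gradient of its mean equals $\mathbb E[G\,\xi s^\top]$. At $(w_k,W^0)$ this gradient is

$$(\mathcal Hy)_E-2\lambda y_E=-(\kappa+2\lambda)\,y_E ,$$

which has norm at least $\Gamma^{-3}/3$. By Step 1, the norm is still at least $\Gamma^{-3}/4$ at any step $k+j<k_*$ with $\|\delta_j\|\le\Gamma^{-5}$.

For $\|U\|=1$, the variable $\xi\cdot Us$ has mean zero and variance at most $M$. At such a step, Cauchy–Schwarz therefore gives

$$\mathbb E[(y\cdot\zeta_{k+j})^2\mid\mathcal F_{k+j}]=\operatorname{Var}G\ge\frac{\Gamma^{-6}}{16M}\ge\Gamma^{-8}. \tag{13}$$

**Step 5: Fluctuations are incompatible with staying close.** Define

$$\rho_j=(1+\eta\kappa)^{-j-1},\qquad Y=\eta\sum_{j<\Delta}\rho_j\,y\cdot\zeta_{k+j},\qquad S^2=\eta^2\sum_{j<\Delta}\rho_j^2 .$$

Since $\kappa\le\Gamma$, we have $S^2\ge c\eta/\Gamma$. By (12) and (13), $\mathbb EY^2\ge\Gamma^{-8}S^2/2$. Burkholder's inequality gives $\mathbb EY^4\le C\Gamma^4S^4$. As $Y$ is centered, every constant $a$ satisfies

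$$\mathbb E|Y+a|\ge\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge c\,\Gamma^{-15}\sqrt\eta. \tag{14}$$

On the other hand, $g_{k+j}=g_k+\mathcal H\delta_j+r_j$ with $\|r_j\|\le\Gamma\delta_*^2$. Solving the recursion in direction $y$ gives

$$(1+\eta\kappa)^{-\Delta}\,y\cdot\delta_\Delta=-\eta\sum_{j<\Delta}\rho_j\,y\cdot(g_k+r_j+b_{k+j}+\zeta_{k+j}).$$

With $a=\eta\sum_j\rho_j\,y\cdot g_k$, this implies

$$|Y+a|\le\mathrm e^{-\Gamma/2}\delta_*+\Gamma^3\delta_*^2+\Gamma^2\eta .$$

By (11), the right side has unconditional mean at most $C\eta\Gamma^{11}$. Comparing with (14),

$$\mathbb P(k\text{ is bad})\le C\Gamma^{26}\sqrt\eta=C/\Gamma .\qquad∎$$

### A.6 Proofs of Theorems 3.1 and 4.1

By Theorems 3.2 and 3.3, the returned network has mean squared training error at most $\varepsilon/2+o(1)$. The last term accounts for the movement of $W$. For any measurable $h$, define

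$$\ell(e,t)=\mathbb E_{x,\xi}\min\{1,\|h(x,e+\xi)-F(x,\theta_0+t)\|^2\}.$$

This function is $2\Lambda$-Lipschitz in $t$. It is 1-Lipschitz in $e$, because $\mathcal N(e,\mathrm{Id})$ and $\mathcal N(e',\mathrm{Id})$ are within $\|e-e'\|$ in total variation.

We have $\mathrm{err}=\mathbb E_p\,\ell(Es,Vs)$ and $\|E\|^2+\|V\|^2\le\bar J/\lambda+B^2$. Lemma A.1, with $k=d+D$ and $\beta=\varepsilon/16$, gives $\mathrm{err}\le\varepsilon$. The constants $d$, $1/\lambda$ and $C_*$ are polynomial in $D,B,\Lambda,1/c_0,1/\varepsilon$, so (3) gives the statement for hyperteachers. This proves Theorem 3.1.

For Theorem 4.1, choose $c_0$ so that both conclusions of Lemma A.5 hold. Appendix A.4 then also gives $\|\theta-\mathbb E[\theta\mid u']\|_2^2\le\varepsilon/4$. By Lemma A.4, each layer admits a probe of squared norm $\mathcal O(\sqrt M)$ with training error at most $\varepsilon/4+o(1)$. The movement of $W$ changes this error by $o(1)$, and the ridge penalty of the probe is $o(1)$. So the ridge probe obeys the same error bound. Apply the preceding argument with $P_l\phi_l$ in place of $h$ and $\theta$ in place of $F(x,\theta)$. ∎

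### A.7 Proof of Theorem 3.4

Let $\nu$ be sub-Gaussian with mean $\theta_0$, $\mathsf{cov}(\nu)=0$ and $\mathsf{var}(\nu)>0$. Choose $b$ with $\mathbb E_\nu\exp(\|\theta\|^2/b^2)\le3/2$. Put $s=(\theta-\theta_0)/b$, padded with zeros, and condition $\nu$ on $\|s\|^2\le M$.

This law is realized by a task family with $K=D$, whose $2D$ active modules are large positive and negative multiples of the basis vectors. Assumption 2.2 holds with a constant $B$. The law of $\theta$ under $q$ converges to $\nu$ in $W_2$, in probability.

**There is a barrier around $E=0$.** Work first under $\nu$. Put $\tilde f=f-\mathbb E[f\mid x]$ and $\mathcal L_s(u)=\exp(u\cdot Es-\|Es\|^2/2)$. For small $E$, Jensen's inequality gives $\mathbb E_s\mathcal L_s\ge1/2$. Let primes denote an independent task evaluated at the same $x$. Then

$$\mathsf{var}(\nu)-\mathrm{rmse}(f|x,u)^2=\mathbb E_{x,\xi}\frac{\|\mathbb E_s[\tilde f\mathcal L_s(\xi)]\|^2}{\mathbb E_s\mathcal L_s(\xi)}\le2\,\mathbb E\big[\langle\tilde f,\tilde f'\rangle\,\mathrm e^{Es\cdot Es'}\big]\le C\|E\|^4 .$$

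In the last step, the constant and linear terms of the exponential contribute zero, because $\tilde f$ is centered and $\mathsf{cov}(\nu)=0$. Sub-Gaussianity controls the remainder.

Lemma A.6 transfers this bound to $q$ with an error $o(1)$, uniformly over $\|E\|\le1$. So for each sufficiently small fixed $\delta>0$, with high probability,

$$J(A,E)\ge\mathsf{var}(\nu)+\lambda\delta^2/2\quad\text{whenever }\delta\le\|E\|\le2\delta. \tag{15}$$

**SGD falls below the barrier.** At $E=0$, the factors $\log M$ in the proof of Lemma A.4 are absent. Taking $r$ and $\rho$ there to be large constants gives $A^*$, of norm bounded independently of $M$, with $J(A^*,0)\le\mathsf{var}(\nu)+\lambda\delta^2/8$.

Let $\bar A(t)$ be the gradient flow of the convex function $J(\cdot,0)$, started at zero. It satisfies $J(\bar A(t),0)\le J(A^*,0)+\|A^*\|^2/2t$. Hence $J(\bar A(t_0),0)\le\mathsf{var}(\nu)+\lambda\delta^2/4$ at a constant time $t_0$, and $\bar A$ stays bounded until then.

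In this family $s$ has bounded moments, so $\nabla^2J=\mathcal O(1)$ on bounded sets. Moreover, for bounded $A$,

$$\nabla_EJ(A,0)=\mathbb E\big[\|h-f\|^2\xi s^\top\big]=o(1),$$

because $\mathbb E_qs\to0$ and $\mathbb E_q[fs^\top]\to0$ in $L^2(p(x))$. Thus $(\bar A(t),0)$ solves the gradient flow of $J$ up to $o(1)$. The SGD noise accumulated over $t_0/\eta$ steps has variance $\mathcal O(\eta\Gamma^2)$. By the inequalities of Doob and Grönwall, SGD stays within $o(1)$ of this path with high probability.

Afterwards, Theorem 3.3 keeps $J$ below the barrier (15). The probability that any step is longer than $\delta$ is at most $CT\eta^4\Gamma^4/\delta^4+o(1)=o(1)$. So $\|E\|<\delta$ throughout training.

The law of $(x,s,u)$ is then within $\delta$ of that of $(x,s,\xi)$ in total variation. Therefore

$$\mathrm{err}\ge\mathbb E_x\inf_{y}\mathbb E_\nu\min\{1,\|y-F(x,\theta)\|^2\}-\delta-o(1).$$

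The first term is positive because $\mathsf{var}(\nu)>0$. Call it $2\varepsilon_0$ and take $\delta<\varepsilon_0$. ∎

### A.8 Proof of Theorem 3.5

(i) Observing $f_z$ is equivalent to observing $z\cdot\omega$. Let $\Pi$ project onto the orthogonal complement of the training vectors. Given the data, $\theta(z)$ is Gaussian with variance $\|\Pi z\|^2/K\in[0,1]$. Since

$$\mathbb Ezz^\top\succeq\frac{K(M-K)}{M(M-1)}\,\mathrm{Id},$$

this variance has mean at least $1/4$. It is thus at least $1/8$ with probability at least $1/8$.

On that event, any estimate misses $\theta(z)$ by $1/10$ with probability at least $1/2$. Since $f_z(x)-f_z(-x)=x\,\theta(z)$, the predictions at $\pm x$ provide such an estimate. For $|x|\ge1/2$, a miss means that one of the two predictions is wrong by at least $1/40$.

(ii) Write $f_z(x)=\frac12x\theta+\frac12|x||\theta|$ and expand it in monomials of $\omega$. For even $K$, the discrete derivative of $|\omega_1+\dots+\omega_K|$ in $\omega_K$ is the majority of the other $K-1$ signs. The top Fourier coefficient of this majority has magnitude [27, Section 5.3]

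$$\binom{K-2}{(K-2)/2}2^{-(K-2)}\ge\frac1{\sqrt{2K}} .$$

So the coefficient of $\prod_{m:z_m=1}\omega_m$ in $f_z(x)$ has square at least $x^2/(8K^2)$.

If $z$ is unseen, this monomial occurs in no training label, and hence in no prediction of a linear learner. Parseval's identity and $\mathbb Ex^2=1/3$ give the squared error bound.

For fixed $x$, the residual $R$ has degree at most $K$ in $\omega$. Bonami's inequality [27, Section 9.1] gives $\mathbb ER^4\le9^K(\mathbb ER^2)^2$. By Paley–Zygmund, $R^2\ge x^2/(16K^2)$ with probability at least $9^{-K}/4$. This gives the bound on $\mathrm{err}$. ∎
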